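\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{{\sf THEOREM}}[section]
\newtheorem{lemma}{{\sf LEMMA}}[section]
\newtheorem{corollary}{{\sf COROLLARY}}[section]
\newcommand{\qed}{\hfill\rule{1.6mm}{1.6mm}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\title{Asymptotic Properties of the Maximum Likelihood Estimator for
Multidimensional Ornstein--Uhlenbeck Processes with Hidden Regimes
and No Stability Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\parskip7pt
\parindent0in

\begin{abstract}
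We study the maximum likelihood estimator for a multidimensional
Ornstein--Uhlenbeck process whose drift matrix is switched by an unobserved
Markov chain. The process need not be stable and the noise may be degenerate.
There are two cases. (1) If no Lyapunov exponent is positive, the estimator of
the drift matrices and the switching rates is strongly consistent. (2) If some
exponents are positive, it is strongly consistent under a multiplicity
condition, which compares the number of copies of each irreducible subsystem
with the number of its positive exponents. The explosive part of the drift is
then estimated at an exponential rate. For uniformly hyperbolic systems with
nondegenerate noise the condition is also necessary. Finally, when the explosive
subspace is the whole space, the drift estimator is asymptotically mixed normal
and is equivalent to the estimator that could be used if the regimes were
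observed.
\end{abstract}

\section{Introduction}

Linear models whose coefficients move between a few unobserved regimes have been
widely used since Hamilton \cite{ham}. They are also fitted to data whose
stationarity is the point in question, as in the detection of speculative
bubbles (Hall, Psaradakis and Sola \cite{hps}). We consider the continuous time
model
\begin{equation}\label{model}
dY_t=F_{\theta_t}Y_t\,dt+A\,dW_t .
\end{equation}
The process $Y$ has dimension $p$ and a fixed starting point, $W$ is a standard
Brownian motion of dimension $r$, and $\theta$ is a Markov chain on
$\{1,\dots,K\}$ independent of $W$. Only $Y$ is observed. The matrices
$F_1,\dots,F_K$ and the generator of $\theta$ are unknown.

Our starting point is the paper of Basak and Lee \cite{bl}. For $K=1$ they show
that the drift can be estimated consistently whether or not the process is
stable, under a RANK condition and the distinctness of the eigenvalues with
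positive real part. In their concluding remarks they ask for a consistent and
asymptotically efficient estimator when the drift is governed by an unknown
Markov chain. We prove that maximum likelihood is consistent in this setting,
for any mixture of negative, zero and positive Lyapunov exponents, and that it
is efficient in the fully explosive case.

The RANK condition is unchanged. The condition on eigenvalues is replaced by
condition (b) of Section \ref{s2}, which concerns the matrices $F_k$ jointly. It
holds if no exponent is positive, if the $F_k$ have no common invariant
subspace, and for every switching CAR($p$) process. It can hold even when every
single $F_k$ violates the condition of \cite{bl}. It cannot be dropped: when it
fails, the likelihood may be exponentially larger at a false, random parameter
than anywhere near the true one.

The likelihood theory of hidden regimes has been built on ergodicity; see Leroux
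\cite{ler}, Bickel, Ritov and Ryd\'en \cite{brr} and, for autoregressions, Francq
and Roussignol \cite{fr}, Krishnamurthy and Ryd\'en \cite{kr}, Douc, Moulines and
Ryd\'en \cite{dmr}, Kasahara and Shimotsu \cite{ks}, and Pouzo, Psaradakis and
Sola \cite{pps}. The nonstationary processes of \cite{dmr} are positive Harris
recurrent processes started out of equilibrium. In continuous time, Chigansky
\cite{chi} treats an ergodic chain observed in white noise, and the recent
preprint \cite{lan} studies local asymptotic normality for hidden switching
diffusions. For observed regimes, least squares is analysed under stability
conditions by Sattar et al.\ \cite{sat} and Sayedana et al.\ \cite{say}. Without
switching, general unstable autoregressions were treated by Lai and Wei
\cite{lw}, and the inconsistency caused by a repeated explosive root was studied
by Nielsen \cite{nie}, Phillips and Magdalinos \cite{pm}, and Sarkar and Rakhlin
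\cite{sr}. We know of no published consistency theorem for maximum likelihood
that covers explosive vector processes with hidden regimes.

Three tools in the proof are borrowed. Splitting the process into an exploding
solution of the homogeneous equation and a remainder driven by future noise
follows \cite{lw,nie,pm}. Bounding the likelihood block by block and using
exponential separation follows Douc, Moulines, Olsson and van Handel \cite{dmov}.
Integrating a maximized likelihood goes back to Shtarkov \cite{sht}. The new
difficulty is that $Y$ need not return to a bounded set. The likelihood then
varies on the scale $e^{-cT}$, and a union bound over parameters costs as much
as separation gains. We prove estimates on one block that are uniform in the
starting point. We then show that, outside a small fraction of the time, each
fitted regime either agrees with a true regime in all exploding directions or
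contributes almost nothing to the likelihood.

Section \ref{s2} states the assumptions and the main theorems. Section \ref{s3}
describes the growth of the process, and Section \ref{s4} gives the uniform
estimates on one block. These are combined in Section \ref{s5} to prove
consistency and the necessity of (b). Section \ref{s6} deals with efficiency and
ends with some remarks. Two technical lemmas are proved in the Appendix.

\section{Basic Assumptions and the Main Theorems}\label{s2}

We take $A$ of rank $r$ and write
\[
F(B)=F_0+AB,\qquad F_k=F(B_k^*),
\]
where $A$ and $F_0$ are known and the $r\times p$ matrices $B_k^*$ are unknown.
This is no restriction when $A$ is invertible. Otherwise it says that the
regimes share the equations that carry no noise, as they do for CAR($p$)
processes. Observing $Y$ is the same as observing the process $X$ defined by
$dY=F_0Y\,dt+A\,dX$, $X_0=0$, and $dX=B^*_\theta Y\,dt+dW$. Let $P^0_y$, with
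expectation $E^0_y$, be the law under which $Y_0=y$ and $X$ is a Brownian motion.

For an interval $I$ and an $r\times p$ matrix $B$ put
\[
L_I(B)=\exp\Big(\int_I BY_t\cdot dX_t-\frac12\int_I|BY_t|^2dt\Big).
\]
This is defined for all $I$ and $B$ at once through the continuous matrix process
$\int_0^t dX\,Y^\top$, so random arguments may be substituted. A parameter is
$\psi=(B_1,\dots,B_K,Q)$, where $Q=(q_{kl})$ is a generator. For a regime path $s$
on $[0,T]$, let $L^s(B)$ be the product of $L_I(B_k)$ over the sojourn intervals
$I$ of $s$, where $k$ is the value of $s$ on $I$. Let $\mu_Q$ be the law of the
chain with generator $Q$ and uniform initial state. By Girsanov's theorem the
likelihood with respect to $P^0_y$ is
\[
L_T(\psi)=\int L^s(B)\,\mu_Q(ds).
\]
Let $\Theta_M$ be the set of parameters with $|B_k|\le M$ and $0\le q_{kl}\le M$
for $k\ne l$; matrices carry the operator norm. The true parameter $\psi^*$ lies
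in $\Theta_M$, with $|B_k^*|<M$. The true law of $\theta_0$ is arbitrary. The
estimator $\hat\psi_T=(\hat B_1,\dots,\hat B_K,\hat Q)$ is any measurable maximizer
of $L_T$ over $\Theta_M$, and $\hat F_k=F(\hat B_k)$. Let $d(\psi)$ be the distance
from $\psi$ to the nearest relabelling of $\psi^*$. The regimes of $\hat\psi_T$
are always numbered so as to be closest to those of $\psi^*$. The horizon $T$
tends to infinity through the integers.

Let $\cA$ be the real algebra generated by $I,F_1,\dots,F_K$. A \emph{module} is
a finite-dimensional real vector space on which $\cA$ acts. Common invariant
subspaces of the $F_k$ and their quotients are examples. A nonzero module is
\emph{simple} if it has no proper nonzero submodule; there are finitely many
simple modules up to isomorphism. We write $\Hom(U,V)$ for the real vector space
of linear maps $U\to V$ that commute with every $F_k$.

The fundamental matrix $\Phi(t,s)$ of $\dot x=F_{\theta_t}x$ belongs to $\cA$ and
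so acts on each module $V$. Let $u(V)$ be the number of its positive Lyapunov
exponents on $V$, counted with multiplicity. The \emph{explosive subspace} $\cE$
is the smallest submodule of $\R^p$ with $u(\R^p/\cE)=0$. Let $\Pi$ be the
orthogonal projection onto $\cE$. If $\cE\ne0$, let $\lambda_0$ and $\Lambda_0$ be
the smallest and the largest positive exponents on $\R^p$. None of these objects
is random.

{\bf EXAMPLE} Let $G_1,\dots,G_K$ generate the algebra of all $n\times n$
matrices, and let $F_k=\diag(G_k,\dots,G_k)$ with $m$ blocks. This describes $m$
identical units subject to a common regime. The only simple module is $V=\R^n$.
If $u(V)=0$, then $\cE=0$. Otherwise $\cE=\R^p$ and $\dim\Hom(\cE,V)=m$. \qed

{\bf ASSUMPTION}

(a) ${\rm RANK}\,[A:F_0A:\cdots:F_0^{p-1}A]=p$, the $F_k$ are distinct, and $Q^*$
is irreducible.

(b) $\dim\Hom(\cE,V)\le u(V)$ for every simple module $V$.

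The rank in (a) is unchanged if $F_0$ is replaced by any $F(B)$. When $K=1$, a
simple module corresponds to a real eigenvalue or a conjugate pair, and (b) says
that each eigenvalue with positive real part has geometric multiplicity one.
Corollary \ref{cor} gives cases in which (b) is automatic. Assumption (a) is in
force throughout the paper.

\begin{theorem}\label{main}
Under (a) and (b), $\hat\psi_T\to\psi^*$ a.s. If $\cE\ne0$, then for every $k$
\[
\limsup_{T\to\infty}\frac1T\log|(\hat F_k-F_k)\Pi|\le-\lambda_0\qquad a.s.
\]
If in addition $\R^p$ is simple, $\lambda_0$ may be replaced by $\Lambda_0$.
\end{theorem}

A statement that holds a.s., or with probability tending to one, for the
stationary chain holds for every law of $\theta_0$. We may therefore take
$\theta$ stationary and indexed by $\R$ when convenient. Call the system
\emph{uniformly hyperbolic} if there are projections $e_t$, depending on
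$\theta$, with $e_t\Phi(t,s)=\Phi(t,s)e_s$, and nonrandom $C,c>0$, such that
\begin{equation}\label{hyp}
|\Phi(t,s)(I-e_s)|+|\Phi(s,t)e_t|\le Ce^{-c(t-s)},\qquad s\le t .
\end{equation}
By the roughness of exponential dichotomies \cite{cop}, this holds whenever all
the $F_k$ are close to one matrix with no eigenvalue on the imaginary axis.

\begin{theorem}\label{nec}
Assume (a), that $A$ is invertible and that the system is uniformly hyperbolic.
If (b) fails, then $\liminf_T d(\hat\psi_T)>0$ a.s. For such systems, therefore,
(b) is necessary and sufficient for consistency.
\end{theorem}

In the Example take $A=I$ and $n=m=2$. If the $G_k$ are close to $\diag(1,2)$, the
estimator is consistent, although every eigenvalue of every $F_k$ is explosive
and has two independent eigenvectors. If they are close to $\diag(1,-1)$, it is
inconsistent.

If the regimes were observed, the maximum likelihood estimator of $B_k^*$ would
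be
\[
B_k^o=\Big(\int_0^T\one_{\theta_t=k}\,dX_tY_t^\top\Big)C_k^{-1},\qquad
C_k=\int_0^T\one_{\theta_t=k}Y_tY_t^\top dt .
\]
Let $\nu(ds)=L^s(\hat B)\mu_{\hat Q}(ds)/L_T(\hat\psi_T)$ be the fitted law of the
regime path given the data. The matrix
$\hat C_k=\int_0^T\nu(s_t=k)Y_tY_t^\top dt$ can be computed from $Y$ alone.

\begin{theorem}\label{eff}
Assume (a), (b) and $\cE=\R^p$. Then $(\hat B_k-B_k^o)C_k^{1/2}\to0$ in probability
for every $k$. The entries of the $K$ matrices $(\hat B_k-B_k^*)\hat C_k^{1/2}$
converge jointly in law to independent standard normal variables.
\end{theorem}

In particular, Theorem \ref{eff} applies under (a) whenever the largest exponent
is positive and the $F_k$ have no common invariant subspace other than $0$ and
$\R^p$. The other exponents may have any sign.

Below, $C$ and $c$ are positive constants that may change from line to line. We
write $e^{o(T)}$ for a quantity that is a.s.\ $O(e^{\ep T})$ for every $\ep>0$.

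\section{Positive Lyapunov Exponents}\label{s3}

Fix $0<\gamma<\lambda_0$; if $\cE=0$, fix any $\gamma>0$. The next theorem isolates
the exploding part of $Y$ and explains the role of (b).

\begin{theorem}\label{grow}
There is a random vector $Z\in\cE$ with the following properties. Put
$z_t=\Phi(t,0)Z$ and $\Xi_t=Y_t-z_t$. For a matrix $\Delta$ with $p$ columns put
\[
N_t(\Delta)=\sup\{|\Delta az_t|:\ a\in\cA,\ |a|\le1\}.
\]
(i) $\sup_{t\le T}|\Xi_t|\le e^{o(T)}$.

(ii) Uniformly in $\Delta$ and $0\le s\le t\le T$,
\[
N_s(\Delta)\le e^{o(T)-\gamma(t-s)}N_t(\Delta),\qquad
N_t(\Delta)\le e^{C(t-s)}N_s(\Delta).
\]
(iii) If (b) holds, then $\cA Z=\cE$ a.s. If (b) fails, then $\cA Z\ne\cE$ a.s.
\end{theorem}

The proof rests on the fact that the unstable projection belongs to $\cA$.

\begin{lemma}\label{idem}
There is a stationary family of idempotents $e_t\in\cA$, determined by $\theta$,
with $e_t\Phi(t,s)=\Phi(t,s)e_s$ and the following properties. For every $\ep>0$
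there is an a.s.\ finite $C_\ep$ such that
\[
|\Phi(t,s)(I-e_s)|\le C_\ep e^{\ep t},\qquad
|\Phi(s,t)e_t|\le C_\ep e^{\ep s-\gamma(t-s)},\qquad 0\le s\le t.
\]
Almost surely, $\dim e_0V=u(V)$ for all modules $V$, and $\cE$ is the submodule
generated by $e_0\R^p$.
\end{lemma}

{\bf Proof.}
Let $\Phi$ act on $\cA$ by left multiplication. This module embeds in $(\R^p)^p$,
and $\R^p$ is a quotient of $\cA^p$, so $\cA$ and $\R^p$ have the same set of
exponents. The two-sided multiplicative ergodic theorem \cite[Chapters 3, 4]{arn}
gives an invariant splitting $\cA=E_t^+\oplus E_t^-$. Here $E_t^+$ consists of the
$a$ for which $\Phi(t-n,t)a$ decays exponentially, and $E_t^-$ of those for which
$\Phi(t+n,t)a$ grows subexponentially. Both are right ideals. The projection onto
$E_t^+$ along $E_t^-$ therefore commutes with right multiplications, and so it is
left multiplication by an idempotent $e_t$. The displayed bounds are the usual
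tempered estimates for this splitting.

By these bounds, in any module $V$ the nonzero vectors of $e_0V$ grow
exponentially and those of $(I-e_0)V$ do not. Hence $\dim e_0V=u(V)$. One null
set serves for all $V$, since $\dim e_0V$ is additive over composition factors.
Finally, for a submodule $U$ we have $u(\R^p/U)=0$ if and only if
$e_0\R^p\subset U$. \qed

{\bf Proof of Theorem \ref{grow}.}
Conditionally on $\theta$, define
$Z=e_0Y_0+\int_0^\infty\Phi(0,s)e_sA\,dW_s\in e_0\R^p$. Then
\begin{equation}\label{xi}
\Xi_t=\Phi(t,0)(I-e_0)Y_0+\int_0^\infty\Phi(t,s)(\one_{s<t}I-e_s)A\,dW_s .
\end{equation}
Given $\theta$, this vector is Gaussian with mean and covariance $e^{o(t)}$. The
Borel--Cantelli lemma gives (i) at integer times. As $\Xi$ solves (\ref{model})
path by path, Gronwall's lemma gives it at all times. Part (ii) follows from
$z_s=\Phi(s,t)e_tz_t$ and $z_t=\Phi(t,s)z_s$, because these matrices lie in $\cA$.

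For (iii), note that $\cA Z\ne\cE$ if and only if $\varphi(Z)=0$ for some simple
$V$ and some nonzero $\varphi\in\Hom(\cE,V)$. The map $\varphi\mapsto\varphi(Z)$ is
linear with values in $e_0V$. If (b) fails for $V$, it has a nonzero kernel.

Now assume (b) and fix $V$. By Schur's lemma $D=\Hom(V,V)$ is a division algebra.
Let $\varphi_1,\dots,\varphi_m$ be a basis of $\Hom(\cE,V)$ over $D$. The map
$(\varphi_1,\dots,\varphi_m):\cE\to V^m$ is onto. Indeed, a proper submodule of
$V^m$ is annihilated by a nonzero homomorphism $V^m\to V$, and this would give a
$D$-linear relation among the $\varphi_i$. Hence $e_0\cE=e_0\R^p$ is mapped onto
$(e_0V)^m$. By the RANK condition, applied on the first sojourn of $\theta$, the
conditional law of $Z$ has a density on $e_0\R^p$. So $(\varphi_i(Z))_{i\le m}$ has a
density on $(e_0V)^m$. Condition (b) says that $m\le\dim_De_0V$. The vectors
$\varphi_i(Z)$ are therefore a.s.\ independent over $D$, which means that no
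nonzero $\varphi$ annihilates $Z$. \qed

\begin{corollary}\label{cor}
Condition (b) holds if no exponent is positive, if $\R^p$ is simple, or if some
matrix in $\cA$ has a cyclic vector. In particular it holds whenever $r=1$.
\end{corollary}

{\bf Proof.}
If $\Hom(\cE,V)\ne0$, then $e_0V\ne0$, since $e_0\cE$ generates $\cE$. By the last
proof, (b) can thus fail only if some $V\oplus V$ is a quotient of $\cE$. This is
impossible in the first two cases. A matrix with a cyclic vector has one on each
invariant subspace and each quotient, but not on $V\oplus V$. If $r=1$, the
column $A$ is a cyclic vector of $F_1$. \qed

\section{The Likelihood on a Bounded Interval}\label{s4}

In this section the process is observed on $[0,\ell]$ and starts from an
arbitrary point $y$. No constant depends on $y$. The first result separates false
parameters from the true one.

\begin{theorem}\label{sep}
Let $\Theta'$ be a compact set of parameters on which $d(\psi)>0$. There is
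$\kappa>0$ such that
\[
E^0_y\sqrt{L_\ell(\psi)L_\ell(\psi^*)}\le e^{-\kappa\ell}
\]
for all $\psi\in\Theta'$, all $y\in\R^p$ and all $\ell\in\{4,8,12,\dots\}$.
\end{theorem}

For the proof we need a form of linear independence that survives as
$|y|\to\infty$. Given a parameter with any finite number of regimes and initial
weights $\alpha_k\ge0$, let $\rho_t(k)$ be the unnormalized filter. It is the
density, with respect to $P_y^0$, of the measure
$\sum_j\alpha_jP(X|_{[0,t]}\in\cdot\,,\ \theta_t=k\mid\theta_0=j)$.

\begin{lemma}\label{ind}
Let $\psi^n\to\psi$ and $\alpha^n\to\alpha$, let $y_n\in\R^p$ be arbitrary, and let
$\rho^n$ be the corresponding filters. If real numbers $v_k$ satisfy
\[
\int_0^1E^0_{y_n}\Big|\sum_kv_k\rho^n_t(k)\Big|\,dt\to0,
\]
then $\sum_{k:B_k=B}\alpha_kv_k=0$ for every matrix $B$.
\end{lemma}

{\bf Proof.}
Attach to regime $k$ the vector $(F(B_k^n)^iy_n)_{1\le i\le p}$. Along a
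subsequence, the distance between any two of these vectors either stays bounded
or tends to infinity. This divides the regimes into classes. It suffices to prove
the claim with the sum restricted to one class $\cC$. Fix $j\in\cC$ and put
\[
m_n(t)=e^{F(B_j^n)t}y_n,\qquad g_k^n=(B_k^n-B_j^n)m_n,\qquad
U=Y-m_n,\qquad \tilde X_t=X_t-\int_0^tB_j^nm_n(t')\,dt'.
\]
By Lemma \ref{ode}, $\sup_{[0,1]}|g_k^n|\to\infty$ for $k\notin\cC$. For $k\in\cC$
the first $p$ derivatives of $g_k^n$ at zero are bounded, so along a further
subsequence $g_k^n$ converges uniformly to a smooth function $g_k$. Given the
regime path $s$,
\[
dU=F_0U\,dt+A\,d\tilde X,\quad U_0=0,\qquad
d\tilde X=(B_{s_t}^nU+g_{s_t}^n)\,dt+dW .
\]
If $s$ stays in $\cC$ on $[0,t]$, the law of $\tilde X|_{[0,t]}$ converges in total
variation, since its relative entropy with respect to the limiting law tends to
zero. Suppose instead that $s$ has a sojourn in some $k\notin\cC$. If the mean of
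$\tilde X$ were bounded along a subsequence, then so would be the mean of $U$ and
the integrals of $g_k^n$ over all subintervals of this sojourn, contrary to Lemma
\ref{ode}. The covariance of $\tilde X$ is bounded, so
$\sup_{[0,t]}|\tilde X|\to\infty$ in probability.

The expectation in the hypothesis is the total variation norm of the law of
$\tilde X|_{[0,t]}$ weighted by $\alpha^n_{s_0}v_{s_t}$. Restrict this signed measure
to $\{\sup|\tilde X|\le a\}$, let $n\to\infty$ and then $a\to\infty$. Only the paths
that stay in $\cC$ remain. By Fatou's lemma and continuity,
\begin{equation}\label{zero}
\sum_{k\in\cC}v_k\rho_t(k)=0\quad\hbox{for all }t\le1,\ \hbox{a.s.},
\end{equation}
where now $\tilde X$ is a Brownian motion and $\rho$ solves the Zakai equation
\cite{zak}
\[
d\rho_t(k)=\sum_{l\in\cC}\rho_t(l)q_{lk}\,dt+\rho_t(k)\,h_k(t,U_t)\cdot d\tilde X_t,
\qquad\rho_0(k)=\alpha_k,
\]
with $h_k(t,x)=B_kx+g_k(t)$.

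Suppose that $\sum_{\cC}v_k\rho_t(k)f_k(t,U_t)\equiv0$ for smooth functions $f_k$.
The martingale part of this process vanishes, so for each $\xi\in\R^r$ the same
identity holds with $f_k$ replaced by $(\xi\cdot h_k)f_k+A\xi\cdot\nabla f_k$.
Starting from (\ref{zero}) and iterating, we obtain all derivatives at $a=0$ of
$\exp(a\,\xi\cdot h_k+a^2\xi\cdot B_kA\xi/2)$. Hence, a.s.,
\[
\sum_{k\in\cC}v_k\rho_t(k)\exp\big(\xi\cdot h_k(t,U_t)+\xi\cdot B_kA\xi/2\big)=0
\quad\hbox{for all }\xi .
\]
Exponentials of distinct polynomials without constant term are linearly
independent. For $t>0$ the RANK condition gives $U_t$ a density, so that a.s.\
$h_k(t,U_t)\ne h_l(t,U_t)$ whenever $B_k\ne B_l$. Thus
$\sum_{k\in\cC:B_k=B}v_k\rho_t(k)=0$ a.s. Let $t\downarrow0$. \qed

{\bf Proof of Theorem \ref{sep}.}
Given the observations up to time $t$, each model continues as the same model
started from $Y_t$, with the filter as initial law. It is therefore enough to
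show that the Hellinger affinity on $[0,4]$ is bounded away from one, uniformly
in $\psi\in\Theta'$, in $y$ and in the two initial laws.

Otherwise there are $\psi^n\to\psi\in\Theta'$, starting points and initial laws
for which the laws $P_n$ under $\psi^n$ and $P_n^*$ under $\psi^*$ have total
variation distance tending to zero. Let $\pi_t$ and $\pi_t^*$ be the two
normalized filters, written as rows. For $t\le3$, the distance between the two
conditional laws on $[t,t+1]$ tends to zero in probability. Apply Lemma \ref{ind}
to the disjoint union of the two chains, with $v=1$ on one and $v=-1$ on the
other. Since the lemma allows arbitrary sequences of starting points and weights,
it gives
\[
\sum_{k:B_k^*=B}\pi_t^*(k)-\sum_{j:B_j=B}\pi_t(j)\to0\quad\hbox{in probability}
\]
for every $B$. By irreducibility, $E_n^*\pi_1^*(k)$ is bounded below. So each of
the $K$ distinct matrices $B_k^*$ occurs among the $B_j$. After relabelling,
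$B_k=B_k^*$ and $\pi_t-\pi_t^*\to0$ in probability.

For $t\le2$ and $h\le1$, the conditional mean of $\pi^*_{t+h}$ under $P_n^*$ is
$\pi_t^*e^{hQ^*}$, and that of $\pi_{t+h}$ under $P_n$ is $\pi_te^{hQ^n}$. It follows
that $\int_1^2E_n^*|\pi_t^*v|\,dt\to0$ for each column $v$ of $e^{hQ^*}-e^{hQ}$.
Condition on the observations up to time one and apply Lemma \ref{ind} to the
true chain. This gives $\pi_1^*(k)v_k\to0$ in probability, and so $v=0$. Thus
$Q=Q^*$, which contradicts $d(\psi)>0$. \qed

The second result limits what can be gained by fitting the data. Let
\[
\bar L_I=\sup_{|B|\le M+1}L_I(B).
\]
For $0<\eta<1$, let $\bar L_I^\eta=\bar L_I$ if $|I|<\eta$. If $|I|\ge\eta$, let
$\bar L_I^\eta$ be the same supremum restricted to the $B$ with
$\min_k\int_I|(B-B_k^*)Y_t|^2dt\ge1/\eta$, and zero if there is no such $B$. With
$C_0=2K(M+1)$, define
\[
S=\frac1{L_\ell(\psi^*)}\sum_{m\ge0}C_0^{m+1}
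\int_{0<t_1<\dots<t_m<\ell}\ \prod_{i=0}^m\bar L_{I_i}\ dt_1\cdots dt_m,
\]
where $I_0,\dots,I_m$ are the intervals into which the $t_i$ cut $[0,\ell]$. Define
$S(\eta)$ in the same way, with the product replaced by
$\sum_i\bar L^\eta_{I_i}\prod_{j\ne i}\bar L_{I_j}$.

If $m(s)$ is the number of jumps of $s$, then clearly
\begin{equation}\label{dom}
K\int2^{m(s)}L^s(B)\,\mu_Q(ds)\le S\,L_\ell(\psi^*),\qquad\psi\in\Theta_{M+1}.
\end{equation}
Call regime $j$ of $\psi$ \emph{$\eta$-far} if
$\int_J|(B_j-B_k^*)Y_t|^2dt\ge1/\eta$ for all $k$ and all intervals
$J\subset[0,\ell]$ of length $\eta$. The paths that visit an $\eta$-far regime
contribute at most $S(\eta)L_\ell(\psi^*)$ to $L_\ell(\psi)$.

\begin{theorem}\label{max}
Fix $\ell\ge1$. Under $\psi^*$, uniformly in $y$ and in the initial regime, all
moments of $\log^+S$ are bounded, and $S(\eta)\to0$ in probability as $\eta\to0$.
\end{theorem}

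To prove this we restrict attention to data that could have come from the true
model. Put $V_t^k=X_t-\int_0^tB_k^*Y_{t'}\,dt'$. Fix an integer $n\ge1$. For
$I\subset[0,\ell]$ of length $h$, let $G_I$ be the event that, for some $k$ and some
$J$ among the $n+1$ equal parts of $I$, the oscillation of $V^k$ on $J$ is at most
$n\sqrt h\log(e\ell/h)$. In the rest of this section constants may depend on
$\ell$.

\begin{lemma}\label{one}
For $I=[0,h]$ and all $y$,
\[
E_y^0[\bar L_I;G_I]\le Cn^Ch^{-1/2},\qquad
E_y^0[\bar L_I^\eta;G_I]\le Cn^C\eta^{1/4}h^{-1/2}.
\]
\end{lemma}

{\bf Proof.}
It suffices to treat the event $G$ given by one pair $(k,J)$. Give the
$r\times p$ matrices the Euclidean norm
\[
\|\delta\|^2=\Tr(\delta\delta^\top)+h\sum_{i<p}h^{2i}|\delta F_k^iy|^2 .
\]
Divide $\{|B|\le M+1\}$ into the shells $D\le1+\|B-B_k^*\|<2D$, $D=1,2,4,\dots$.
Take $B$ in the shell $D$. Under $dP_B=L_I(B)\,dP_y^0$, the process
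$W^B=X-\int BY\,dt$ is a Brownian motion, and $Y$ is Gaussian with mean
$e^{F(B)t}y$ and bounded covariance. Lemma \ref{ode} gives
\begin{equation}\label{metric}
E_B\int_I|\delta Y_t|^2dt\le C|\delta|^2+Ch\sum_{i<p}h^{2i}|\delta F(B)^iy|^2
\le CD^2\|\delta\|^2 .
\end{equation}
The increments of $V^k$ in $J$ are Gaussian with variance at most $Ch$. Their
means are integrals of $(B-B_k^*)e^{F(B)t}y$, and by Lemma \ref{ode} one of these
has length at least $n^{-p}\sqrt h\,(cD-C)$. Consequently
\begin{equation}\label{test}
P_B(G)\le C\exp(-cD^2/D_0^2),\qquad D_0=n^{p+1}\log(e\ell/h).
\end{equation}

Cover the shell by at most $(CD^2)^{rp}$ cubes for $\|\cdot\|$, of side $c/D$,
with centres in the shell. Consider a cube with centre $B$ and vertices
$B+\delta_v$. A linear function attains its maximum at a vertex, so on this cube
\[
L_I\le L_I(B)\max_v\exp\int_I\delta_vY\cdot dW^B .
\]
By the Cauchy--Schwarz inequality and the exponential supermartingale,
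\[
E_B\exp\Big(2\int_I\delta_vY\cdot dW^B\Big)
\le\Big(E_B\exp\Big(8\int_I|\delta_vY|^2dt\Big)\Big)^{1/2}\le C .
\]
The last bound holds because $\delta_vY$ is Gaussian and (\ref{metric}) is small
when the constant in the side $c/D$ is small. Thus the cube contributes at most
$CP_B(G)^{1/2}$ to $E_y^0[\bar L_I;G]$. Summing over cubes and shells with
(\ref{test}) gives $E_y^0[\bar L_I;G]\le CD_0^{2rp}\le Cn^Ch^{-1/4}$. This proves
the first bound, and also the second when $h<\eta$.

Let $h\ge\eta$. By convexity, a cube takes part in $\bar L_I^\eta$ only if
$\int_I|(B+\delta_v-B_k^*)Y|^2dt\ge1/\eta$ at some vertex. By (\ref{metric}), this
has $P_B$-probability at most $C\eta D^4$. The cube then contributes at most
$CP_B(G)^{1/4}\eta^{1/4}D$, and we sum as before. \qed

{\bf Proof of Theorem \ref{max}.}
Let $G$ be the intersection of the $G_I$ over all intervals $I\subset[0,\ell]$. If
$\theta$ has at most $n$ jumps, then one of the $n+1$ parts of each $I$ has no jump
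in its interior, and there some $V^k$ has the increments of $W$. The tails of the
number of jumps and of the modulus of continuity of $W$ give
$P(G^c)\le Ce^{-cn}$.

The true law of the data has density at most $KL_\ell(\psi^*)$. Use the Markov
property under $P_y^0$, Lemma \ref{one} and the Dirichlet integral
\[
\int\prod_{i=0}^m|I_i|^{-1/2}\,dt_1\cdots dt_m
=\frac{\pi^{(m+1)/2}\ell^{(m-1)/2}}{\Gamma((m+1)/2)} .
\]
Summing over $m$, we get $E[S;G]\le\exp(Cn^C)$ and
$E[S(\eta);G]\le\eta^{1/4}\exp(Cn^C)$. Hence
$P(\log S>x)\le Ce^{-cn}+\exp(Cn^C-x)$. Taking $n$ to be a small power of $x$
proves the first claim. For the second, let $\eta\to0$ and then $n\to\infty$. \qed

\section{General Switching Processes}\label{s5}

We now pass to long horizons. Write $\cL_T(\psi)=L_T(\psi)/L_T(\psi^*)$. For a
parameter $\psi$ put
\[
\Delta_{jk}=B_j-B_k^*,\qquad\tau_{jk}=\inf\{t\ge0:N_t(\Delta_{jk})\ge1\},\qquad
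\tau(\psi)=\min_j\max_k\tau_{jk}.
\]
Thus $\tau(\psi)$ is the time at which the explosion has separated some fitted
regime from all the true ones. For $a>0$ define the random set
\[
\Theta(a)=\{\psi\in\Theta_M:\ N_0(\Delta_{jk})\ge a|\Delta_{jk}\Pi|\ \hbox{for all }j,k\}.
\]
The following bound does not require (b).

\begin{theorem}\label{key}
For every $d_0>0$ there is $\kappa>0$ such that, a.s., for every $a>0$ and
uniformly in $\psi\in\Theta(a)$,
\[
\log\cL_T(\psi)\le-\kappa(T-\tau)^++o(T),
\]
where $\tau=0$ if $d(\psi)\ge d_0$, and $\tau=\tau(\psi)$ otherwise.
\end{theorem}

We first reduce the problem to blocks. Cut $[0,T]$ into $n=\lfloor T/\ell\rfloor$
blocks $[b\ell,(b+1)\ell]$ and a remainder, with $\ell$ a multiple of $4$. Let
$\cL^b(\psi)$, $S_b$ and $S_b(\eta)$ denote the likelihood ratio and the variables
of Section \ref{s4} computed on block $b$, with the fitted chain restarted from
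the uniform law.

\begin{lemma}\label{blocks}
Almost surely, for large $T$, $\sum_{b<n}(\log^+S_b)^2\le C_\ell T$ and, uniformly in
$\psi\in\Theta_{M+1}$,
\begin{gather}
\log\cL_T(\psi)\le\sum_{b<n}\log\big(K\cL^b(\psi)\big)+o(T),\label{sum}\\
\int2^{m(s)}L^s(B)\,\mu_Q(ds)\le e^{CT}L_T(\psi^*).\label{crude}
\end{gather}
\end{lemma}

{\bf Proof.}
Theorem \ref{max} applies to each block conditionally on the past of $(Y,\theta)$.
The first claim follows from the strong law for martingales. Summing over the
state at the start of each piece, we see that $L_T(\psi)$ is at most the product,
over the blocks and the remainder, of $K$ times the likelihood of the piece. The
product of the likelihoods of the pieces at $\psi^*$ is a probability density. It
exceeds $T^2L_T(\psi^*)$ with probability at most $K/T^2$, and so only finitely
often. The variable $\log^+S$ of the remainder is $o(T)$ a.s., by Theorem
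\ref{max} and the Borel--Cantelli lemma. This proves (\ref{sum}). The same argument
with $\ell=4$ and (\ref{dom}) proves (\ref{crude}). \qed

We also use an interpolation identity. Since $\log L^s$ is quadratic, for two
families $B,\bar B$ and $0<\ep<1$,
\begin{equation}\label{interp}
L^s(B)=L^s(\bar B)^{1-\ep}\,L^s\big(\bar B+\ep^{-1}(B-\bar B)\big)^{\ep}
\exp\Big(\frac{1-\ep}{2\ep}\int|(B_{s_t}-\bar B_{s_t})Y_t|^2dt\Big).
\end{equation}

{\bf Proof of Theorem \ref{key}.}
Fix a matrix $B^\dagger$ with $|B^\dagger|\le M$ that differs from every $B_k^*$. Let
$\Theta'$ consist of the $\psi\in\Theta_{M+1}$ for which $d(\psi)\ge d_0/2$ or some
$B_j=B^\dagger$. Take $\kappa$ from Theorem \ref{sep}. Fix a large $\ell$ and
$0<\ep<1/2$. Constants written $C$ depend on neither, and $C_\ell$ does not depend
on $\ep$. By Theorem \ref{max}, choose $\eta$ so that the conditional probability
of $S_b(\eta)>e^{-2\kappa\ell}$ is always less than $\ep$. All statements below hold
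a.s.\ for large $T$, uniformly in $\psi\in\Theta(a)$.

\emph{Step 1: exceptional blocks.} Call a block exceptional for $\psi$ if
\begin{itemize}
\item $S_b(\eta)>e^{-2\kappa\ell}$, or
\item it comes within $\ep T$ of $T$ or of some $\tau_{jk}$, or
\item inequality (\ref{spread}) of the Appendix fails on it for some $\Delta_{jk}$.
\end{itemize}
There are at most $C\ep T$ such blocks. Since $K\cL^b\le S_b$, Lemma \ref{blocks}
and the Cauchy--Schwarz inequality show that they contribute at most
$C_\ell\sqrt\ep\,T$ to (\ref{sum}). Call the other blocks ordinary.

\emph{Step 2: two kinds of regime.} Consider an ordinary block and a regime $j$.
Let $k(j)$ maximize $\tau_{jk}$, and put $\Delta=\Delta_{jk(j)}$. Call $j$
\emph{active} if the block precedes $\tau_{jk(j)}$. In that case Theorem
\ref{grow}(ii) gives $N_t(\Delta)\le e^{o(T)-\gamma\ep T}$, both at $t=0$ and on the
block. By the definition of $\Theta(a)$ and Theorem \ref{grow}(i),
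\begin{equation}\label{close}
|\Delta\Pi|+\sup_{\rm block}|\Delta\Pi Y_t|\le e^{o(T)-\gamma\ep T}.
\end{equation}
If $j$ is not active, then $N_{b\ell}(\Delta_{jk})\ge e^{\gamma\ep T-o(T)}$ for every
$k$. By (\ref{spread}) and Theorem \ref{grow}(i), $j$ is then $\eta$-far on the
block.

\emph{Step 3: a substitute parameter.} Round each $B_j$ to a point $[B_j]$ of a grid
of mesh $e^{-\ep T}$. Round the off-diagonal entries of $Q$ upwards to multiples
of $1/\ell$, which gives a generator $\bar Q$. On a block,
$\mu_Q\le e^K\mu_{\bar Q}$. For an ordinary block define $\psi_b=(\bar B,\bar Q)$ by
\[
\bar B_j=B^*_{k(j)}\Pi+[B_j](I-\Pi)\quad\hbox{if $j$ is active},\qquad
\bar B_j=B^\dagger\quad\hbox{otherwise}.
\]
Since $(I-\Pi)Y=(I-\Pi)\Xi$, (\ref{close}) shows that for active $j$ both
$B_j-\bar B_j$ and $\sup_{\rm block}|(B_j-\bar B_j)Y_t|$ tend to zero uniformly. In
particular, if $\ell$ is large, $\psi_b\in\Theta'$ for every ordinary block after
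time $\tau$.

For the paths that use only active regimes, apply (\ref{interp}) and H\"older's
inequality. The extrapolated matrices have norm at most $M+1$, so (\ref{dom})
applies to them. The remaining paths visit an $\eta$-far regime. Therefore
\[
\cL^b(\psi)\le e^{K+1}\cL^b(\psi_b)^{1-\ep}S_b^\ep+e^{-2\kappa\ell}.
\]
With $U_b=\max\{\cL^b(\psi_b)^{1/2},e^{-\kappa\ell}\}$, this yields
\begin{equation}\label{sub}
\log\big(K\cL^b(\psi)\big)\le C+\ep\log^+S_b+2(1-\ep)\log U_b .
\end{equation}

\emph{Step 4: counting.} The set of ordinary blocks and the sequence $(\psi_b)$ are
determined by that set, the rounded parameters, the indices $k(j)$, and the last
block in which each regime is active. They therefore range over a nonrandom list
of at most $2^ne^{C\ep T}$ patterns. Fix a pattern. By Theorem \ref{sep}, the mean of
$U_b$ given the past of $(Y,\theta)$ is at most $(K+1)e^{-\kappa\ell}$ if
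$\psi_b\in\Theta'$. It is at most $K+1$ in all cases. Markov's inequality, a union
bound and the Borel--Cantelli lemma give, for all patterns at once,
\[
\sum_{b\ {\rm ordinary}}\log U_b\le-\kappa\ell n'+Cn+C\ep T,
\]
where $n'$ is the number of ordinary blocks with $\psi_b\in\Theta'$. By Step 3,
$\ell n'\ge(T-\tau)^+-C_\ell\ep T$. Together with (\ref{sum}), (\ref{sub}) and Step 1,
this gives
\[
\log\cL_T(\psi)\le-\kappa(T-\tau)^++CT/\ell+C_\ell\sqrt\ep\,T .
\]
Let $\ep\to0$ and then $\ell\to\infty$, along sequences. \qed

{\bf Proof of Theorem \ref{main}.}
By Theorem \ref{grow}(iii), $N_0$ is a.s.\ a norm on the matrices $\Delta\Pi$, and
$N_0(\Delta)=N_0(\Delta\Pi)$. Hence $\Theta(a)=\Theta_M$ for some random $a>0$. Since
$\cL_T(\hat\psi_T)\ge1$, Theorem \ref{key} gives $d(\hat\psi_T)\to0$ and
$\tau(\hat\psi_T)\ge T-o(T)$.

By Theorem \ref{grow}(ii), for each $j$ there is thus a $k$ with
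$N_T(\hat B_j-B_k^*)\le e^{o(T)}$, and then
$|(\hat B_j-B_k^*)\Pi|\le e^{o(T)-\gamma T}$. As $\hat B_j\to B_j^*$, we must have
$B_k^*\Pi=B_j^*\Pi$ for large $T$. So
\begin{equation}\label{rate}
N_T(\hat B_j-B_j^*)\le e^{o(T)},\qquad|(\hat B_j-B_j^*)\Pi|\le e^{o(T)-\gamma T}.
\end{equation}
Letting $\gamma\uparrow\lambda_0$ proves the rate. If $\R^p$ is simple, then
$\cA z=\R^p$ for all $z\ne0$, and compactness gives $N_T(\Delta)\ge c|\Delta||z_T|$.
Since $Z$ has a conditional density on $e_0\R^p$, we have
$T^{-1}\log|z_T|\to\Lambda_0$. The last claim now follows from (\ref{rate}). \qed

{\bf Proof of Theorem \ref{nec}.}
The projections in (\ref{hyp}) are those of Lemma \ref{idem}, since both are
determined by growth rates. Let $H$ be the orthogonal projection onto
$(\cA Z)^\perp$, so that $HY=H\Xi$. By Theorem \ref{grow} and (\ref{spread}), the
range of $H$ consists of the $x$ for which $x\cdot Y_t$ grows subexponentially.
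Thus $H$ is a function of the whole path $(Y_t)_{t\ge0}$.

\emph{Step 1: a false parameter with a large likelihood.} Condition on $\theta$. By
(\ref{hyp}), the kernel in (\ref{xi}) is bounded by $Ce^{-c|t-s|}$. The Riemann sums
$\sum_i\Xi_{t_i}(W_{t_{i+1}}-W_{t_i})^\top$ over $[0,T]$ therefore converge in $L^2$ to
a matrix $J_T$ with mean $-\int_0^Te_tA\,dt$ and variance $O(T)$. Likewise
$\int_0^T|\Xi_t|^2dt$ has mean and variance $O(T)$. These are Gaussian polynomials
of degree at most two, so their centred fourth moments are $O(T^2)$. Also
$H\int_0^TY\,dW^\top=HJ_T$, because the Riemann sums agree. Put $\bar e=Ee_0$ and
$D=H\bar eA$. The Borel--Cantelli lemma and the ergodic theorem give, a.s.,
\begin{equation}\label{bias}
\frac1TH\int_0^TY_t\,dW_t^\top\to-D,\qquad
\limsup_T\frac1T\int_0^T|\Xi_t|^2dt\le C .
\end{equation}
The trace of $\bar e$ on any module $V$ is $u(V)$. Since $\cA Z$ is a proper
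submodule of $\cE$, we have $\Tr(H\bar e)=u(\R^p/\cA Z)>0$. As $A$ is invertible,
$D\ne0$.

Let $\psi'$ be obtained from $\psi^*$ by replacing each $B_k^*$ by
$B_k'=B_k^*-xD^\top$, where $x>0$ is small and nonrandom. Then $\psi'\in\Theta_M$. Put
$f_T(s)=L^s(B')/L^s(B^*)$. By (\ref{bias}),
\[
\liminf_TT^{-1}\log f_T(\theta)\ge x\Tr(DD^\top)-Cx^2|D|^2=:\beta>0 .
\]
To pass to the observed likelihood, take $\theta_0$ uniform. Let $\nu^*$ be the law
of $\theta|_{[0,T]}$ given $Y|_{[0,T]}$, and put $\pi_T(k)=\nu^*(s_T=k)$. Then
$\cL_T(\psi')=\int f_T\,d\nu^*$. Given the whole path of $Y$ and $\theta_T=k$, the law
of $\theta|_{[0,T]}$ is $\nu^*(\,\cdot\mid s_T=k)$. Hence
\[
E[\pi_T(\theta_T)f_T(\theta)\mid Y,\theta_T]\le\cL_T(\psi').
\]
Moreover $P(\pi_T(\theta_T)<T^{-2})\le KT^{-2}$. So, a.s.\ for large $T$,
$\cL_T(\psi')\ge T^{-4}f_T(\theta)\ge e^{\beta T/2}$.

\emph{Step 2: parameters near the truth do less well.} Let $\psi\in\Theta_M$ satisfy
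$|B_k-B_k^*|\le\ep^2$ for all $k$. Put $\bar B_k=B_k^*+(B_k-B_k^*)(I-H)$ and
$\bar\psi=(\bar B,Q)$. On the matrices of the form $\Delta(I-H)$, $N_0$ is a norm. Each
difference $B_j^*-B_k^*$ either vanishes on $\cE$ or has $N_0(B_j^*-B_k^*)>0$ a.s.,
because $Z$ has a density on $e_0\R^p$ and this space generates $\cE$. Hence there
is a random $a>0$ such that $\bar\psi\in\Theta(a)$ whenever $\ep$ is small. Theorem
\ref{key} gives $\log\cL_T(\bar\psi)\le o(T)$. Since
$|(B_k-\bar B_k)Y|\le\ep^2|\Xi|$, formulas (\ref{interp}), (\ref{crude}) and
(\ref{bias}) with H\"older's inequality give
\[
\log\cL_T(\psi)\le C\ep T+o(T),
\]
uniformly in these $\psi$. For a small random $\ep$ this is eventually less than
$\beta T/2$. The likelihood is invariant under relabelling, so the theorem
follows. \qed

\section{Asymptotic Efficiency}\label{s6}

When $\cE=\R^p$, almost all the information about the drift is collected near the
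end of the record. There the fitted law $\nu$ identifies the regime outside a set
of exponentially small length. In this section inequalities hold with
probability tending to one, $o(T)$ is meant in probability, and $E_\nu$ is
integration over $s$ with respect to $\nu$.

{\bf Proof of Theorem \ref{eff}.}

\emph{Step 1: normalization.} Put $D_k=\int_0^T\one_{\theta_t=k}z_tz_t^\top dt$. Apply
Lemma \ref{span}(ii) on a long interval of fixed length ending at $T$. It gives
$N_T(x)^2\le O_P(1)\,xD_kx^\top$, uniformly in row vectors $x$. By Theorem
\ref{grow}, $|x|\le O_P(1)N_0(x)$ and $N_t(x)\le e^{o(T)-\gamma(T-t)}N_T(x)$. So
$\int_0^T|D_k^{-1/2}\Xi_t|^2dt\to0$, which gives $D_k^{-1/2}C_kD_k^{-1/2}\to I$, and
\begin{equation}\label{lev}
|C_k^{-1/2}|\le e^{o(T)-\gamma T},\qquad
|C_k^{-1/2}Y_t|\le e^{o(T)-\gamma(T-t)}\quad(t\le T).
\end{equation}

We need two further facts. First, for all intervals $I\subset[0,T]$ and all rows
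$x$ at once,
\begin{equation}\label{unif}
\Big|\int_I(xY_t)\,dW_t\Big|\le T\Big(|x|^2+\int_I(xY_t)^2dt\Big)^{1/2}.
\end{equation}
To see this, take $|x|=1$. Moment bounds and Kolmogorov's criterion show that
$\sup_{t\le T}|Y_t|$ and the $\frac14$-H\"older norm of $\int Y\,dW^\top$ on $[0,T]$ are
at most $e^{CT}$. So it suffices to prove (\ref{unif}), with $T/2$ in place of $T$,
on a net of $e^{O(T)}$ pairs $(x,I)$. For one pair, apply the exponential
inequality for martingales on each of the $O(T)$ dyadic ranges of
$1+\int_I(xY)^2dt$. The probability of failure is at most $CTe^{-cT^2}$.

Second, for positive definite matrices of fixed size (cf.\ Mathias \cite{mat}),
\begin{equation}\label{root}
U^{-1/2}VU^{-1/2}\to I\quad\hbox{implies}\quad U^{-1/2}V^{1/2}\to I .
\end{equation}
Indeed, if $x$ and $y$ are unit eigenvectors of $U$ and $V$ with eigenvalues
$\alpha^2$ and $\beta^2$, then
$x^\top(V^{1/2}-U^{1/2})y=x^\top(V-U)y/(\alpha+\beta)=o(\alpha\beta)/(\alpha+\beta)=o(\alpha)$.

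\emph{Step 2: the estimator with observed regimes.} Let $T_1=(1-\delta)T$ with
$\delta$ small, and put $\tilde Y_t=\one_{t\ge T_1}\Phi(t,T_1)Y_{T_1}$. On $[T_1,T]$ the
adapted process $Y-\tilde Y$ has second moment at most $Ce^{C\delta T}$. By
(\ref{lev}),
\[
\int_0^T|C_k^{-1/2}(Y_t-\tilde Y_t)|^2dt\to0,\qquad
\Big(\int_0^T\one_{\theta_t=k}\,dW_t(Y_t-\tilde Y_t)^\top\Big)C_k^{-1/2}\to0 .
\]
For the second limit we use It\^o's isometry after $T_1$, and (\ref{unif}) on each of
the $O_P(T)$ sojourns before $T_1$. Let
$\tilde C_k=\int_0^T\one_{\theta_t=k}\tilde Y_t\tilde Y_t^\top dt$. Given $\theta$ and
$W|_{[0,T_1]}$, the matrices
$(\int_0^T\one_{\theta_t=k}\,dW_t\tilde Y_t^\top)\tilde C_k^{-1/2}$, $k\le K$, have exactly
independent standard normal entries. By (\ref{root}), the matrices
$(B_k^o-B_k^*)C_k^{1/2}$ have this law in the limit.

\emph{Step 3: the fitted drift is close to the true drift.} Let
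$\bar m(s)=m(s)+m(\theta)+1$. By (\ref{crude}), the inequality
$L_T(\hat\psi_T)\ge L_T(\psi^*)$ and Jensen's inequality, $E_\nu\bar m\le CT$. Put
$H(s,B)=\int_0^T|(B_{s_t}-B^*_{\theta_t})Y_t|^2dt$. Applying (\ref{unif}) on the
intervals where $s$ and $\theta$ are both constant gives, for $|B_k|\le M$,
\begin{equation}\label{quad}
\Big|\log\frac{L^s(B)}{L^\theta(B^*)}+\frac12H(s,B)\Big|\le\frac14H(s,B)+CT^2\bar m(s).
\end{equation}
Consider the paths obtained by moving each jump of $\theta$ by at most $e^{-C'T}$,
with $C'$ large. They have $H(s,B^*)\le1$, and their $\mu_{Q^*}$-measure is at least
$e^{-CT^2}$. So $L_T(\psi^*)\ge e^{-CT^3}L^\theta(B^*)$. On the other hand
$\log L_T(\hat\psi_T)\le E_\nu\log L^s(\hat B)$, because the relative entropy of $\nu$
with respect to $\mu_{\hat Q}$ is nonnegative. Hence (\ref{quad}) gives
$E_\nu H(s,\hat B)\le CT^3$. By (\ref{rate}) and Theorem \ref{grow},
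\begin{equation}\label{fit}
\sup_{t\le T}|(\hat B_k-B_k^*)Y_t|\le e^{o(T)},\qquad\hbox{and so}\qquad
E_\nu H(s,B^*)\le e^{o(T)}.
\end{equation}

\emph{Step 4: the regimes are recovered.} Let $x$ be a nonzero row of $B_j^*-B_k^*$,
$j\ne k$. We claim that
\begin{equation}\label{small}
{\rm Leb}\{t\in[T/2,T]:|xY_t|\le e^{\gamma T/8}\}\le e^{-cT}.
\end{equation}
Put $L=\delta T$ with $\delta$ small. Cover $[T/2,T]$ by boundedly many intervals
$[t_0+L,t_0+2L]$ with $0.4T\le t_0\le T$. The functional $f(a)=xaY_{t_0}$ on $\cA$ is
known at time $t_0$, and by Theorem \ref{grow} its norm is at least $e^{\gamma T/3}$.
On the corresponding interval,
\[
|xY_t-f(\Phi(t,t_0))|=|x(\Xi_t-\Phi(t,t_0)\Xi_{t_0})|\le e^{\gamma T/8}.
\]
So the times in (\ref{small}) satisfy $|f(\Phi(t,t_0))|\le e^{-\gamma T/6}|f|$. Lemma
\ref{span}(iii), applied conditionally at time $t_0$, and Markov's inequality prove
the claim.

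By (\ref{fit}) and (\ref{small}),
$E_\nu{\rm Leb}\{t\in[T/2,T]:s_t\ne\theta_t\}\le e^{-cT}$. With (\ref{lev}) this gives
\begin{equation}\label{mis}
E_\nu\int_0^T\one_{s_t\ne\theta_t}|C_k^{-1/2}Y_t|^2dt\le e^{-cT}.
\end{equation}
In particular $C_k^{-1/2}\hat C_kC_k^{-1/2}\to I$.

\emph{Step 5: the likelihood equation.} Since $|\hat B_k|<M$, differentiation gives
\[
E_\nu\int_0^T\one_{s_t=k}(dX_t-\hat B_kY_t\,dt)Y_t^\top=0.
\]
The same integral with $\theta$ in place of $s$ equals $(B_k^o-\hat B_k)C_k$. Therefore
\[
(B_k^o-\hat B_k)C_k^{1/2}=E_\nu\int_0^T(\one_{\theta_t=k}-\one_{s_t=k})
\big(dW_t+(B^*_{\theta_t}-\hat B_k)Y_t\,dt\big)(C_k^{-1/2}Y_t)^\top .
\]
Where the two indicators differ,
$|(B^*_{\theta_t}-\hat B_k)Y_t|\le|(B^*_{\theta_t}-B^*_{s_t})Y_t|+e^{o(T)}$. The $dt$ term
thus tends to zero by (\ref{fit}), (\ref{mis}) and the Cauchy--Schwarz inequality. By
(\ref{unif}) and (\ref{mis}), the $dW$ term is at most
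\[
CT\Big(|C_k^{-1/2}|\,E_\nu\bar m+(e^{-cT}E_\nu\bar m)^{1/2}\Big)\to0 .
\]
This proves the first assertion. The second follows from Step 2 and (\ref{root}).
\qed

{\bf Concluding remarks and discussion}

Under the hypotheses of Theorem \ref{eff}, the statistic
$\sum_k\Tr[(\hat B_k-B_k^*)\hat C_k(\hat B_k-B_k^*)^\top]$ is asymptotically $\chi^2$ with
$Krp$ degrees of freedom. This gives confidence regions for the drift matrices
that need no correction for the missing regimes. For switching CAR($p$) processes
the RANK condition and (b) always hold, so Theorem \ref{main} places no restriction
on the characteristic roots.

Some questions remain open. We prove only consistency for $\hat Q$. When
$\cE\ne\R^p$ we obtain consistency and the exponential rate on $\cE$, but no limit
law. We do not claim that (b) is necessary outside the class of Theorem
\ref{nec}. Finally, the number of regimes is taken as known and the record as
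continuous.

\section{Appendix}

\subsection{Solutions of Linear Differential Equations}

We write $\asymp$ for equality up to positive constant factors.

\begin{lemma}\label{ode}
Let $|B|$, $|B'|$ and $h$ be bounded. Put $F=F(B)$, $F'=F(B')$ and
$g(t)=\Delta e^{Ft}y$, and let $J\subset[0,h]$ be an interval. With constants that do
not depend on $\Delta$, $y$, $h$ or $J$,
\begin{gather*}
\sup_{[0,h]}|g|\asymp\sum_{i<p}h^i|\Delta F^iy|,\qquad
\sup_{t,t'\in J}\Big|\int_t^{t'}g\Big|\ge c|J|^ph^{1-p}\sup_{[0,h]}|g|,\\
\sum_{i<p}h^i|(B-B')F^iy|\asymp\sum_{i<p}h^i|(F^{i+1}-F'^{\,i+1})y|
\asymp\sum_{i<p}h^i|(B-B')F'^{\,i}y| .
\end{gather*}
\end{lemma}

{\bf Proof.}
By the Cayley--Hamilton theorem, $g$ solves a monic linear equation of order $p$
with bounded coefficients. This remains true when $J$ is rescaled to unit length.
On the unit interval, $\sup|g|$, $\sup|\int_t^{t'}g|$ and $\sum_{i<p}|g^{(i)}(t_0)|$ are
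norms on the data at $t_0$. They depend continuously on the coefficients and on
$t_0$, and so are uniformly equivalent. Scaling back, for $t_0\in J$,
\[
\sup_J|g|\asymp|J|^{-1}\sup_{t,t'\in J}\Big|\int_t^{t'}g\Big|
\asymp\sum_{i<p}|J|^i|g^{(i)}(t_0)| .
\]
Using this for $J$ and for $[0,h]$ proves the first line. Next,
$d_i=(F^i-F'^{\,i})y$ satisfies $d_0=0$ and $d_{i+1}=Fd_i+A(B-B')F'^{\,i}y$. As $A$ is
injective, the last equivalence follows by induction. The other follows by
symmetry. \qed

\subsection{Linear Functionals of the Fundamental Matrix}

The norm $N_t$ measures the whole orbit $\cA z_t$. The next lemma shows that the
switching actually explores this orbit. Linear functionals on $\cA$ carry the dual
norm.

\begin{lemma}\label{span}
(i) Given $\ell\ge1$ and $\eta,\ep\in(0,1)$, there is $c>0$ such that the following
holds a.s.\ for large $T$. For every $\Delta$, all but at most $\ep T$ of the blocks
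$[b\ell,(b+1)\ell]\subset[0,T]$ satisfy
\begin{equation}\label{spread}
\int_J|\Delta z_t|^2dt\ge cN_{b\ell}(\Delta)^2
\quad\hbox{for every subinterval $J$ of length $\eta$.}
\end{equation}
(ii) For each $k$, the quadratic form
$f\mapsto\int_0^L\one_{\theta_t=k}f(\Phi(t,0))^2dt$ is positive definite with
probability tending to one as $L\to\infty$.

(iii) For $|f|=1$, $L\ge1$, $x>0$ and any initial regime,
\[
E\,{\rm Leb}\{t\in[L,2L]:|f(\Phi(t,0))|\le x\}\le Ce^{CL}x^c+Ce^{-cL}.
\]
\end{lemma}

{\bf Proof.}
Realize $\theta$ as an irreducible aperiodic discrete chain that moves at the
rings of an independent Poisson clock. Time zero counts as a ring. Fix an
admissible word $(w_1,\dots,w_q)$ that runs $p^2$ times through a tour of all the
states. The matrices
\[
\Phi_w(h)=e^{h_qF_{w_q}}\cdots e^{h_1F_{w_1}},\qquad h\in[0,1]^q,
\]
span $\cA$, since their derivatives at zero include all monomials in the $F_k$ of
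degree at most $p^2$. For a finite-dimensional space of functions that are real
analytic near a compact cube, there are $C,c>0$ such that
${\rm Leb}\{|g|\le x\sup|g|\}\le Cx^c$ for every nonzero member $g$. This follows from
\cite[Proposition 3.4]{km} by a finite covering. Hence
\begin{equation}\label{level}
{\rm Leb}\{h\in[0,1]^q:|f(\Phi_w(h))|\le x|f|\}\le Cx^c,\qquad f\ne0 .
\end{equation}
Cut the holding intervals into consecutive groups of $q$. Call a group
\emph{complete} if its states spell $w$ and its holding times are at most one. The
waiting times between complete groups have exponential tails. Given that a group
is complete, and given all the states and the other holding times, its own
holding times have a bounded density on $[0,1]^q$.

For (iii), the first complete group ends at a time $\sigma\le L$, except with
probability $Ce^{-cL}$. For $0\le v\le2L$ we have $\Phi(\sigma+v,0)=a_v\Phi_w(h)b$,
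where $a_v$ and $b$ do not depend on the holding times $h$ of this group. If the
group starts before $L$, their inverses lie in $\cA$ and have norm at most $e^{CL}$.
So the functional $f(a_v\,\cdot\,b)$ has norm at least $e^{-CL}$. Apply (\ref{level})
and integrate over $v$.

Next let $n=\dim\cA$. Almost surely, whenever rings $\sigma_1<\dots<\sigma_n$ have a
complete group between each consecutive pair, the matrices $\Phi(\sigma_i,0)$ are
linearly independent. To see this, choose $f\ne0$ that annihilates the first $i-1$
of them. By (\ref{level}), applied to a complete group between $\sigma_{i-1}$ and
$\sigma_i$, we have $f(\Phi(\sigma_i,0))\ne0$ a.s. There are only countably many
choices of rings.

If $f(\Phi(\cdot,0))$ vanishes on a subinterval of a holding interval, then by
analyticity it vanishes on the whole of it, including its initial ring. So for
every $f\ne0$ at once, the holding intervals on which $f(\Phi(\cdot,0))$ vanishes
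are covered by fewer than $n$ intervals, each running from a ring to the end of
the next complete group. Every complete group visits $k$, so (ii) follows.

Within $[0,L]$ these covering intervals have length $o_P(L)$, uniformly in $f$.
Take $L$ to be a large multiple of $\ell$. With probability at least $1-\ep/8$, for
every $f\ne0$, all but $\ep L/4$ of the blocks in $[0,L]$ then have
$\min_J\int_Jf(\Phi(t,0))^2dt>0$. The order statistics of these minima are
continuous in $f$. By compactness of the unit sphere, there is $c>0$ such that the
same statement holds with the lower bound $c|f|^2$, with probability at least
$1-\ep/4$. By the ergodic theorem, the windows $[iL,(i+1)L]$ on which the
corresponding event fails have density at most $\ep/4$. On each other window take
$f(a)=v^\top\Delta az_{iL}$, with the unit vector $v$ chosen so that
$|f|=N_{iL}(\Delta)$. Since $N_{iL}(\Delta)\ge e^{-CL}N_{b\ell}(\Delta)$ for the blocks in
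that window, (i) follows. \qed

\end{document}
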